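\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\wal}{\mathrm{wal}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}
\title{Dimension-independent rates of median scrambled nets:\\ exact exponents for two classical sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The median of linearly scrambled digital net estimators converges at a dimension-independent rate when the importance of the variables decays fast enough. We show that the known exponents cannot be improved for two classical base-2 constructions with their polynomials in natural order: Niederreiter's original sequence and the Sobol' sequence with unit initial direction numbers. For integer smoothness $\alpha\ge1$, product weights $j^{-p+o(1)}$ with $p>1/2$, and interlacing order $d$, the exponent is exactly $\min\{\alpha+\frac12,\frac{p-1/2}{d},\frac{p+d}{d+1}\}$. When the weights also contain a factorial of the interaction order, we determine the smallest exponent over all Sobol' direction numbers. Finally, we construct direction numbers for which a convex integrand of infinitely many variables, with all ANOVA components smooth, has no polynomial convergence rate.
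\end{abstract}

\section{Introduction}

Randomized quasi-Monte Carlo methods estimate an integral $\mu$ over $[0,1]^s$ by averaging the integrand over $n$ evenly spread random points. A common choice is to take the first $n=2^m$ points of a Sobol' \cite{sobol} or Niederreiter \cite{nied} sequence and apply random linear scrambling \cite{mato}. The median of a few independent estimates of this kind adapts to the smoothness of the integrand \cite{superpoly,gsm,auto}. In a fixed dimension, its error is nearly $O(n^{-\alpha-1/2})$ for mixed smoothness $\alpha$.

Pan \cite{pan} gave conditions under which such bounds hold uniformly in $s$. Suppose that the integrand is smooth and that its $j$-th variable has weight about $j^{-p}$. Completely random generating matrices then achieve every exponent below $p$. For scrambled Sobol' and Niederreiter nets interlaced to order $d$, his conditions instead lead to
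\begin{equation}\label{rho}
\rho_d(p)=\min\Big\{\frac{p-1/2}{d},\ \frac{p+d}{d+1}\Big\}.
\end{equation}
For ordinary nets ($d=1$) and large $p$, this is about half the exponent of random matrices. The loss could be an artifact of the proof, which charges every projection with its worst possible $t$-value. Indeed, scrambled Sobol' nets did better than random matrices in the experiments of \cite{pan}, where it is hypothesized that the advantage of random matrices appears only for larger $n$.

Later work avoids the loss by changing the randomization, through Hankel matrices \cite{hankel} or coarse scrambling \cite{suzuki,yzp}. These papers, like the earlier tractability analysis of Wang \cite{wang}, bound the error from above. In the other direction, the $t$-value bounds are known to be attained \cite{dn}, and gain coefficients can grow exponentially in $s$ \cite{gain}. Poor initial segments have also been observed for Niederreiter's original sequence \cite{bfn} and for unit direction numbers \cite{jackel}. None of this gives a lower bound for the median, which discards the rare events that can inflate a variance.

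We prove that \eqref{rho} is the true exponent for these two sequences, and that it is attained by the test integrand of \cite{pan},
\begin{equation}\label{test}
f_s(\bx)=\prod_{j=1}^s\big(1+\gamma_j\,g(x_j)\big),\qquad g(x)=x\exp(x)-1 .
\end{equation}

\begin{theorem}\label{main}
Let $d\in\N$, $p>1/2$, $\eta>0$ and $0<\gamma_j=j^{-p+o(1)}$. Take Niederreiter's original sequence, or a Sobol' sequence with unit initial direction numbers in all but finitely many coordinates. Let it be ordered, scrambled and interlaced as in Subsection~\ref{nets}. Then the median $\hat\mu^{(r)}$ of $2r-1$ estimates of the integral of $f_s$ satisfies
\[
\Pr\Big(n^{-\rho_d(p)-\eta}\le|\hat\mu^{(r)}-\mu|\le n^{-\rho_d(p)+\eta}\Big)\to1
\]
as $m\to\infty$, uniformly over $s\ge n^2$ and $r\le 2^{m^{1/4}}$.
\end{theorem}

For these sequences, random matrices are therefore eventually better by a power of $n$. The theorem also answers, for these sequences, the question in \cite[Section 7]{pan} of how to choose $d$: the exponent strictly decreases with $d$.

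Two further results concern specially chosen Sobol' direction numbers. Theorem~\ref{pod} finds the exact worst exponent for product and order dependent weights \cite{kss}. Theorem~\ref{kink} addresses the suggestion in \cite[Section 7]{pan}, prompted by \cite{gks}, that a kink may be harmless when all ANOVA components are smooth. We give such an integrand, and direction numbers, for which the error exceeds $n^{-C/\log\log n}$ with high probability for infinitely many $n$.

Section~\ref{back} sets up the notation. Section~\ref{upper} proves the upper bounds in the generality we need. Section~\ref{lower} proves the matching lower bound for the classical sequences, and Section~\ref{more} treats the two further classes of integrands. Section~\ref{disc} lists what remains open. Two technical proofs are in the appendices.

\section{Background and notation}\label{back}

We write $1{:}s=\{1,\dots,s\}$. Polynomials are over $\F$ in the variable $z$. For a Laurent series $R$ in $1/z$, the vector $[R]_m\in\F^m$ lists the coefficients of $z^{-1},\dots,z^{-m}$. Constants $C$ may change from line to line and never depend on $s$, $m$ or $r$.

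\subsection{Digital sequences and their randomization}\label{nets}

Let $P_1=z$. Let $P_2,P_3,\dots$ be all the other irreducible polynomials (Niederreiter) or all the primitive polynomials (Sobol'). They are listed in natural order, that is, by the binary integer formed from their coefficients. Put $e_b=\deg P_b$. For large $e$, each list has at least $\varphi(2^e-1)/e\ge2^e/e^2$ members of degree $e$, where $\varphi$ is Euler's function. Hence $e_b\sim\log_2b$.

For each $b$, choose a basis $y_{b,1},\dots,y_{b,e_b}$ of the polynomials of degree below $e_b$, and set
\begin{equation}\label{rows}
R_{b,(\omega-1)e_b+\ell}=y_{b,\ell}/P_b^{\omega},\qquad \omega\in\N,\ \ell\in1{:}e_b .
\end{equation}
Row $\ell$ of the generating matrix $\mathcal C_b$ is $[R_{b,\ell}]_m$. The first $\omega e_b$ series in \eqref{rows} form a basis of $\{A/P_b^\omega\mid\deg A<\omega e_b\}$.

\textbf{Niederreiter's original sequence} has $y_{b,\ell}=z^{\ell-1}$. The \textbf{Sobol' sequences} are those with $\deg y_{b,\ell}=e_b-\ell$; see \cite{tezuka}. Indeed, Sobol's recurrence says that $P_bR_{b,\ell}$ is a polynomial for $\ell\le e_b$ and equals $R_{b,\ell-e_b}$ for $\ell>e_b$. The initial direction numbers specify the leading $e_b\times e_b$ block of the infinite matrix, which can be any unit upper-triangular matrix. \textbf{Unit} direction numbers make this block the identity, which means
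\begin{equation}\label{unit}
z^\ell y_{b,\ell}=P_b-(P_b\bmod z^\ell).
\end{equation}
We call a sequence \textbf{classical} if it is Niederreiter's original sequence, or a Sobol' sequence satisfying \eqref{unit} for all but finitely many $b$.

Linear scrambling replaces $\mathcal C_b$ by $M_b\mathcal C_b$. The $M_b$ are independent infinite unit lower-triangular matrices with independent uniform bits below the diagonal. Their leading blocks are uniform on a group, which gives the following fact.
\begin{itemize}
\item[(S)] If the last nonzero entry of $\vec v$ is in position $\ell$, then each of $M_b^\T\vec v$ and $(M_b^{-1})^\T\vec v$ is uniform over the $2^{\ell-1}$ vectors with that property.
\end{itemize}
As in \cite{dick}, we interlace after scrambling. Coordinate $j$ uses the indices $I_j=\{d(j-1)+1,\dots,dj\}$. For $a\in1{:}d$ and $b=d(j-1)+a$, row $d(\ell-1)+a$ of $C_j$ is row $\ell$ of $M_b\mathcal C_b$. The points $\bx_0,\dots,\bx_{n-1}$ have binary digits
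\[
\vec x_{ij}=C_j\vec i+\vec D_j ,
\]
where $\vec i\in\F^m$ holds the digits of $i$ and the shifts $\vec D_j$ consist of independent uniform bits. Each point is uniform on the cube. We write $\hat\mu=\hat\mu(f)=n^{-1}\sum_if(\bx_i)$, and $\hat\mu^{(r)}$ for the median of $2r-1$ independent copies. Finally, put
\[
t_j=\sum_{b\in I_j}e_b=(d+o(1))\log_2j,\qquad t_u=\sum_{j\in u}t_j .
\]

\subsection{Walsh functions and the integration error}

We identify an integer $k\ge0$ with its digit vector $\vec k$ and with the set $\kappa\subset\N$ of positions of its nonzero digits. Let $\wal_k(x)=(-1)^{\vec k^\T\vec x}$ and $\wal_{\bk}(\bx)=\prod_j\wal_{k_j}(x_j)$. The Walsh coefficients of $f$ are denoted by $\hat f(\bk)$. The ANOVA component $f_u$ is the part of the Walsh series whose indices have support $u$.

For $f\in L^2$, the error as a function of the shifts has the orthogonal expansion
\begin{equation}\label{err}
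\hat\mu-\mu=\sum_{\bk\ne0}Z(\bk)S(\bk)\hat f(\bk),
\end{equation}
where $Z(\bk)=\one\{\sum_j\vec k_j^\T C_j=0\}$ and $S(\bk)=(-1)^{\sum_j\vec k_j^\T\vec D_j}$. For $0<q\le2$, Parseval's identity and Jensen's inequality give
\begin{equation}\label{moment}
\E|\hat\mu-\mu|^q\le\E\Big(\sum_{\bk\ne0}Z(\bk)\hat f(\bk)^2\Big)^{q/2}\le\sum_{\bk\ne0}\Pr(Z(\bk)=1)\,|\hat f(\bk)|^q .
\end{equation}

\subsection{Smoothness and the dimension-independent exponent}

Let $\alpha\in\N$, and let $f$ have continuous mixed derivatives of order up to $\alpha$ in each variable. Put
\[
|f|_{u,\alpha}=\max_{\boldsymbol\tau\in(1:\alpha)^u}\|f_u^{(\boldsymbol\tau)}\|_{L^2},\qquad \|f\|=\max_{u\ne\varnothing}\frac{|f|_{u,\alpha}}{\gamma_u},
\]
with weights
\begin{equation}\label{weights}
\gamma_u=(|u|!)^\nu\prod_{j\in u}\gamma_j,\qquad 0<\gamma_j=j^{-p+o(1)},\quad \nu\ge0,\quad p>\max\{1/2,\nu\}.
\end{equation}
Product weights are the case $\nu=0$. The \textbf{exponent} of a randomization is the supremum of those $\rho$ for which some $C$ satisfies
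\begin{equation}\label{expo}
\Pr\big(|\hat\mu^{(r)}-\mu|>C\|f\|n^{-\rho}\big)\le2^{-r}\qquad\text{for all }s,m,r\text{ and }f .
\end{equation}
This is the form of guarantee proved in \cite{pan}.

\section{Upper bounds for arbitrary direction numbers}\label{upper}

This section holds for every choice of the bases $y_{b,\ell}$. For $\nu=0$ and rates above $1/2$, the rates in Theorem~\ref{up} are those of \cite[Theorem 5 and Remark 7]{pan}. We give a short proof that also covers the other cases.

\begin{lemma}\label{pf}
Let $Q_1,\dots,Q_N$ be pairwise coprime polynomials of total degree at least $m$. Let $A_1,\dots,A_N$ and a Laurent series $R$ be independent, with $\deg A_l<\deg Q_l$ and $\max_A\Pr(A_l=A)\le2^{\tau_l-\deg Q_l}$. Then
\[
\Pr\Big(\Big[R+\sum_lA_l/Q_l\Big]_m=0\Big)\le2^{-m+\sum_l\tau_l}.
\]
\end{lemma}
\begin{proof}
Let $Q=\prod_lQ_l$. By partial fractions, the sums $\sum_lA_l/Q_l$ run once through all proper fractions with denominator $Q$. These include series of each degree $-1,\dots,-m$. The linear map from $(A_l)$ to $[\sum_lA_l/Q_l]_m$ is thus onto, and each fiber has $2^{\deg Q-m}$ elements. Now condition on $R$.
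\end{proof}

Undoing the interlacing splits $\vec k_j$ into $d$ vectors indexed by $b\in I_j$. Let $\ell_b$ be the position of the last nonzero entry of vector $b$, with $\ell_b=0$ if there is none. Put $\Lambda(\bk)=\sum_b\ell_b$.

\begin{lemma}\label{alias}
If $\bk$ has support $u\neq\varnothing$, then
\[
\Pr(Z(\bk)=1)\le2^{-(m-t_u)}\,\one\{\Lambda(\bk)>m-t_u\}.
\]
\end{lemma}
\begin{proof}
Let $\omega_b=\lceil\ell_b/e_b\rceil$. By (S) and \eqref{rows},
\begin{equation}\label{frac}
\sum_j\vec k_j^\T C_j=\Big[\sum_{b:\,\ell_b>0}A_b/P_b^{\omega_b}\Big]_m ,
\end{equation}
where the fractions are proper, the $A_b$ are independent and nonzero, and
\[
\max_A\Pr(A_b=A)=2^{1-\ell_b}\le2^{e_b-\omega_be_b}.
\]
If $\sum_b\omega_be_b\le m$, the sum in \eqref{frac} is a nonzero proper fraction of degree at least $-m$, so $Z(\bk)=0$. Otherwise $m<\sum_b\omega_be_b\le\Lambda(\bk)+t_u$, and Lemma~\ref{pf} applies with $\tau_b=e_b$.
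\end{proof}

\begin{lemma}\label{walsh}
Let $0<q\le2$, $0\le\beta<q\min\{d,\alpha\}$ and $\beta+1<q(\alpha+1/2)$. There is a constant $C$ such that, for all $f$ and all $u\ne\varnothing$,
\[
\sum_{\bk\text{ with support }u}2^{\beta\Lambda(\bk)}|\hat f(\bk)|^q\le C^{|u|}|f|_{u,\alpha}^q .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

\begin{theorem}\label{up}
Assume \eqref{weights}, and let $0<\rho<\min\{\alpha+1/2,\ \rho_d(p),\ (p-\nu)/d\}$. There are $q>0$ and $C$ with
\[
\E|\hat\mu-\mu|^q\le C\|f\|^qn^{-q\rho}
\]
for all $s$, $m$ and $f$. Consequently \eqref{expo} holds.
\end{theorem}
\begin{proof}
The assumption on $\rho$ allows us to choose $q$ with
\[
\max\{1/2,\ \rho-d\}<1/q<\min\{p-d\rho,\ \alpha+1/2\}.
\]
Then $\beta=\max\{q\rho-1,0\}$ satisfies the conditions of Lemma~\ref{walsh}. Lemma~\ref{alias} implies
\[
\Pr(Z(\bk)=1)\le2^{-q\rho(m-t_u)+\beta\Lambda(\bk)} .
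\]
For $q\rho\le1$, this follows because a probability is at most its $q\rho$-th power. For $q\rho>1$, bound the indicator by $2^{\beta(\Lambda(\bk)-m+t_u)}$. Now \eqref{moment} and Lemma~\ref{walsh} give
\[
\E|\hat\mu-\mu|^q\le\|f\|^qn^{-q\rho}\sum_u\Big((|u|!)^\nu\prod_{j\in u}w_j\Big)^q,\qquad w_j=C\gamma_j2^{\rho t_j}=j^{-(p-d\rho)+o(1)}.
\]
Choose $q'\le q$ with $\nu<1/q'<p-d\rho$. With $q'$ in place of $q$, the sum over all finite $u\subset\N$ is at most
\[
\sum_{N\ge0}(N!)^{\nu q'-1}\Big(\sum_jw_j^{q'}\Big)^N<\infty .
\]
Hence it is also finite with $q$.

By Markov's inequality, one replicate has error above $C\|f\|n^{-\rho}$ with probability at most $1/8$. The median has such an error only if $r$ replicates do, which has probability at most $2^{2r-1}8^{-r}\le2^{-r}$.
\end{proof}

\begin{remark}\label{crd}
Suppose that a randomization satisfies $\Pr(Z(\bk)=1)\le2^{|u|-m}$ for $\bk$ with support $u$. The same proof, with $q=1/\rho$ and $\beta=0$, shows that its exponent is at least $\min\{\alpha+1/2,p\}$. This applies to completely random matrices. It also applies to coarse scrambling, by \cite[Corollary 3.4]{suzuki} used on a single Walsh function; compare \cite{yzp}.
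\end{remark}

\section{Lower bounds for the classical sequences}\label{lower}

The idea is easiest to see for unit direction numbers and $d=1$. If $P_b$ has degree $e$, then \eqref{rows} and \eqref{unit} give
\[
R_{b,1}+R_{b,e+1}=\frac1z+\frac1{zP_b^2}.
\]
For $m=2e$, the scrambled row $e+1$ of this coordinate therefore equals the first row of $C_1$ with probability $2^{-e}$. When it does, a Walsh coefficient of size about $2^{-pe-e}=n^{-(p+1)/2}$ enters the error. The event is rare, but nearly $2^e$ coordinates have degree $e$, and they are scrambled independently.

To turn this into a proof, we must raise the expected number of such events well above one, exclude cancellation, and allow $d>1$. The last point uses the fact that consecutive polynomials in the list usually differ by a polynomial of small degree.

Fix a classical sequence and $\varepsilon\in\{0,1\}$. The two values of $\varepsilon$ produce the two terms in \eqref{rho}. For large $m$, put
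\[
w=\lceil3\log_2m\rceil,\qquad h=d^2w,\qquad e=\Big\lceil\frac{m+h}{d+\varepsilon}\Big\rceil .
\]
Let $J$ be the set of coordinates $j$ such that all $P_b$ with $b\in I_j$ have degree $e$, and their pairwise differences have degree below $w$.

\begin{lemma}\label{many}
For large $m$, we have $2^e/(2de^2)\le|J|\le2^e$. Moreover $j=2^{e+o(m)}$ uniformly over $j\in J$.
\end{lemma}
\begin{proof}
At least $2^e/(de^2)$ of the blocks $I_j$ contain an index of degree $e$. Group these indices by the coefficients of $z^w,\dots,z^{e-1}$ in $P_b$. This splits them into at most $2^{e-w}$ runs of consecutive indices. A block contained in one run has $j\in J$, and at most $2^{e-w}+1$ blocks cross the end of a run. Since $2^{-w}\le m^{-3}$ and $e\le2m$, the lower bound follows. The other claims hold because there are $2^e$ polynomials of degree $e$ and $e_b\sim\log_2b$.
\end{proof}

\begin{lemma}\label{dual}
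Let $m$ be large and $j\in J$. Put $\omega_b=1+\varepsilon$ for the first index $b\in I_j$, and $\omega_b=1$ for the others. There are linear combinations of the rows of $\mathcal C_b$, one for each $b\in I_j$, such that:
\begin{itemize}
\item[(i)] the last row used from $\mathcal C_b$ has index in $\big((\omega_b-1)e,\ (\omega_b-1)e+h\big]$;
\item[(ii)] the sum of the combinations lies in the span of the first $h$ rows of $\mathcal C_1$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\chi=0$ for Niederreiter's sequence and $\chi=h$ for Sobol's. For $b\in I_j$, multiplication by $z^\chi$ modulo $P_b$ maps the span of $y_{b,1},\dots,y_{b,h}$ onto the polynomials of degree below $h$. This is clear for Niederreiter's sequence. For Sobol's, \eqref{unit} gives
\[
z^hy_{b,\ell}\equiv z^{h-\ell}(P_b\bmod z^\ell)\pmod{P_b},\qquad\ell\le h .
\]
The right side has degree below $h$. The map is injective and both spaces have dimension $h$, so it is onto.

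Let $c=\prod_{b<b'}(P_b-P_{b'})^2$, with $b,b'\in I_j$. Then $\deg c<h$. Expand in partial fractions:
\begin{equation}\label{key}
\frac{c}{z^\chi\prod_{b\in I_j}P_b^{\omega_b}}=\frac{A}{z^\chi}+\sum_{b\in I_j}\frac{A_b}{P_b^{\omega_b}} .
\end{equation}
Each $A_b/P_b^{\omega_b}$ is a combination of the series \eqref{rows}. Clearing denominators and using $P_{b'}\equiv P_{b'}-P_b$ gives
\[
z^\chi A_b\equiv\frac{c}{\prod_{b'\ne b}(P_{b'}-P_b)^{\omega_{b'}}}\pmod{P_b}.
\]
The right side is a nonzero polynomial of degree below $h$. Hence $A_b\bmod P_b$ is a nonzero combination of $y_{b,1},\dots,y_{b,h}$, which proves (i).

The left side of \eqref{key} has degree below $h-(d+\varepsilon)e\le-m$, so its first $m$ coefficients vanish. Since $R_{1,\ell}=z^{-\ell}$, the term $A/z^\chi$ is a combination of $R_{1,1},\dots,R_{1,h}$. This proves (ii).
\end{proof}

To exclude cancellation, we use the concentration function
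\[
\cQ(X,\lambda)=\sup_y\Pr(y\le X\le y+\lambda).
\]
The Kolmogorov--Rogozin inequality \cite[Chapter 2]{petrov} states that, for independent $X_j$ and $0<\lambda\le L$,
\begin{equation}\label{kr}
\cQ\Big(\sum_jX_j,L\Big)\le C\,\frac L\lambda\Big(\sum_j\big(1-\cQ(X_j,\lambda)\big)\Big)^{-1/2},
\end{equation}
where $C$ is an absolute constant.

For a function $Y$ on $[0,1]$ and $k\ge1$, let $\partial_\kappa Y(x)$ be the average of $Y\wal_k$ over the $2^{|\kappa|}$ points whose digits agree with those of $x$ outside $\kappa$. Its integral is $\hat Y(k)$.

\begin{lemma}\label{spread}
Suppose that $|\hat Y(k)|\ge a>0$ and $|\partial_\kappa Y|\le A$. If $D$ is uniform on $[0,1]$, then $1-\cQ(Y(D),a/2)\ge2^{-|\kappa|}a/(2A)$.
\end{lemma}
\begin{proof}
The event $|\partial_\kappa Y(D)|\ge a/2$ has probability at least $a/(2A)$, and it depends only on the digits outside $\kappa$. For any constant $y$, we have $\partial_\kappa(Y-y)=\partial_\kappa Y$. On this event, at least one of the $2^{|\kappa|}$ settings of the digits in $\kappa$ therefore has $|Y-y|\ge a/2$. Take $y$ to be the midpoint of any interval of length $a/2$.
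\end{proof}

For the function $g$ in \eqref{test}, $\partial_\kappa g$ is $(-1/2)^{|\kappa|}$ times an iterated difference with steps $2^{-\ell}$, $\ell\in\kappa$. Since $g^{(\tau)}(x)=(x+\tau)\exp(x)$ for $\tau\geq1$, the mean value theorem gives
\begin{equation}\label{g}
\pi_\kappa\le(-1)^{|\kappa|}\partial_\kappa g\le3(|\kappa|+1)\pi_\kappa,\qquad\pi_\kappa=\prod_{\ell\in\kappa}2^{-\ell-1}.
\end{equation}
In particular, $|\hat g(k)|\ge\pi_\kappa$.

\begin{theorem}\label{low}
Take a classical sequence, $d\in\N$, $\eta>0$ and $0<\gamma_j=j^{-p+o(1)}$ with $p>1/2$. For all large $m$ and all $s\ge n^2$,
\[
\sup_{y\in\mathbb R}\Pr\big(|\hat\mu(f_s)-y|\le n^{-\rho_d(p)-\eta}\big)\le2^{-m^{1/3}/5}.
\]
\end{theorem}
\begin{proof}
Take $\varepsilon=1$ if $p>d^2+(d+1)/2$, and $\varepsilon=0$ otherwise. In the first case, $\rho_d(p)=(p+d)/(d+1)$ and $p>d+1$. In the second, $\rho_d(p)=(p-1/2)/d$. Put $K=\lfloor m^{1/3}\rfloor$, so that $h^2=o(K)$ and $K^2=o(m)$. By Lemma~\ref{many}, $J\subseteq\{2,\dots,s\}$ and $\gamma_j=2^{-pe+o(m)}$ on $J$.

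\emph{Step 1: linearization.} Let $G=\prod_{j\in1:s\setminus J}(1+\gamma_jg(x_j))$. Its $L^2$-norm is bounded because $\sum_j\gamma_j^2<\infty$. Expanding the product over $J$ gives
\begin{equation}\label{lin}
\hat\mu(f_s)=\hat\mu(G)+\sum_{j\in J}\gamma_jY_j+\hat\mu(H),\qquad Y_j=\frac1n\sum_iG(\bx_i)g(x_{ij}),
\end{equation}
where $H$ collects the terms with at least two factors from $J$. The points are uniform and these terms are orthogonal, so
\begin{equation}\label{rem}
\E|\hat\mu(H)|\le\|H\|_{L^2}\le C\sum_{j\in J}\gamma_j^2\le2^{-(2p-1)e+o(m)} .
\end{equation}

\emph{Step 2: the other coordinates.} For $0\le k'<2^{dh}$, let $F=G\cdot\wal_{k'}(x_1)$. Its integral is $1$ if $k'=0$, and $\gamma_1\hat g(k')$ otherwise. By \eqref{g}, all these integrals have modulus at least some $\zeta=2^{-O(h^2)}$.

Fix $0<\theta<\min\{1,(2p-1)/d\}$. By Lemma~\ref{alias}, $\Pr(Z(\bk)=1)\le2^{-\theta(m-t_u)}$. Since $F$ is a product, \eqref{moment} gives
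\[
\mathrm{Var}\,\hat\mu(F)\le2^{-\theta m}\sum_u2^{\theta t_u}\|F_u\|_{L^2}^2\le C2^{-\theta m}\prod_{j\ge2}\big(1+2^{\theta t_j}\gamma_j^2\|g\|_{L^2}^2\big)\le C2^{-\theta m}.
\]
Apply Chebyshev's inequality with a union bound over $k'$, and Markov's inequality to $\hat\mu(|G|)$. Outside an event of probability $C2^{-K/4}$,
\begin{equation}\label{good}
\big|\hat\mu\big(G\,\wal_{k'}(x_1)\big)\big|\ge\zeta/2\quad\text{for all }k'<2^{dh},\qquad\hat\mu(|G|)\le2^{K/4}.
\end{equation}

\emph{Step 3: active coordinates.} For $j\in J$, rewrite the combinations of Lemma~\ref{dual} in terms of the scrambled rows, by applying $(M_b^{-1})^\T$ to their coefficient vectors. After interlacing, we obtain integers $k_j\ge1$ and $k_j'<2^{dh}$, determined by the matrices, with
\begin{equation}\label{rel}
\vec k_j^\T C_j=(\vec k_j')^\T C_1 .
\end{equation}

If $\varepsilon=0$, call every $j\in J$ active. If $\varepsilon=1$, consider the new coefficient vector for the first $b\in I_j$. Its last nonzero entry has position in $(e,e+h]$. Call $j$ active if this vector has exactly $K$ other nonzero entries, all in the first $4K$ positions. By (S), these events have probability at least
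\[
\binom{4K}{K}2^{-e-h}\ge2^{2K-e-h},
\]
and they are independent over $j$.

Let $N$ be the number of active coordinates. By Lemma~\ref{many} and Chebyshev's inequality, outside an event of probability $2^{-K}$,
\begin{equation}\label{count}
N\ge2^{e-O(h)}\quad(\varepsilon=0),\qquad N\ge2^{2K-O(h)}\quad(\varepsilon=1).
\end{equation}
For active $j$, the set $\kappa_j$ has at most $\varepsilon K+dh$ elements that are no larger than $4dK$. If $\varepsilon=1$, it has one more element, no larger than $d(e+h)$, and there are no others. Therefore
\begin{equation}\label{size}
|\kappa_j|\le\varepsilon K+O(h),\qquad\pi_{\kappa_j}\ge2^{-\varepsilon de-O(K^2)}.
\end{equation}

\emph{Step 4: no cancellation.} Condition on all matrices and on the shifts outside $J$, and assume \eqref{good} and \eqref{count}. Then $\hat\mu(G)$ is fixed and $Y_j$ is a function of $D_j$ alone, so the $Y_j$ are independent. By \eqref{rel},
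\[
\partial_{\kappa_j}Y_j=\pm\frac1n\sum_iG(\bx_i)\,\wal_{k_j'}(x_{i1})\,(\partial_{\kappa_j}g)(x_{ij}),
\]
with a sign that does not depend on $D_j$. Together with \eqref{g} and \eqref{good}, this yields
\[
|\hat Y_j(k_j)|\ge\pi_{\kappa_j}\zeta/2,\qquad|\partial_{\kappa_j}Y_j|\le3(|\kappa_j|+1)\pi_{\kappa_j}2^{K/4}.
\]
By Lemma~\ref{spread} and \eqref{size}, there is a nonrandom $\lambda=2^{-(p+\varepsilon d)e+o(m)}$ such that every active $j$ has
\[
1-\cQ(\gamma_jY_j,\lambda)\ge2^{-\varepsilon K-K/4-O(h^2)} .
\]
By \eqref{count}, the sum of these terms is at least $2^{e-K/2}$ if $\varepsilon=0$, and at least $2^{K/2}$ if $\varepsilon=1$. Take $L=2^{(e-K)/2}\lambda$ in the first case and $L=\lambda$ in the second. In both cases, \eqref{kr} gives
\[
\cQ\Big(\sum_{j\in J}\gamma_jY_j,\,L\Big)\le C2^{-K/4},\qquad L=n^{-\rho_d(p)+o(1)} .
\]

By \eqref{rem}, the ratio $\E|\hat\mu(H)|/L$ is at most $2^{-(p-1/2)e+o(m)}$ if $\varepsilon=0$, and at most $2^{-(p-d-1)e+o(m)}$ if $\varepsilon=1$. Hence $\Pr(|\hat\mu(H)|>L/4)$ is exponentially small in $m$. Removing the conditioning in \eqref{lin}, we obtain
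\[
\Pr(|\hat\mu(f_s)-y|\le L/4)\le C2^{-K/4}
\]
for every $y$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We may assume $\eta<\rho_d(p)$. Choose an integer $\alpha>\rho_d(p)$. Then $|f_s|_{u,\alpha}\le\prod_{j\in u}3(\alpha+1)\gamma_j$. By Theorem~\ref{up} with $\nu=0$ and $\rho=\rho_d(p)-\eta/2$, one replicate violates the upper bound with probability at most $Cn^{-q\eta/2}$. By Theorem~\ref{low}, it violates the lower bound with probability at most $2^{-m^{1/3}/5}$. The median is one of the $2r-1$ replicates, so a union bound completes the proof.
\end{proof}

\begin{corollary}\label{exact}
For a classical sequence and weights \eqref{weights} with $\nu=0$, the exponent equals $\min\{\alpha+1/2,\rho_d(p)\}$.
\end{corollary}
\begin{proof}
Theorem~\ref{up} gives one inequality. If each $\gamma_j$ in \eqref{test} is divided by $3(\alpha+1)$, then $\|f_s\|\le1$, so Theorem~\ref{low} bounds the exponent by $\rho_d(p)$. Finally, on the unit ball of $C^\alpha([0,1])$, every randomized method with $O(n)$ evaluations has error at least of order $n^{-\alpha-1/2}$ at confidence $7/8$ \cite{bakh,kr}. Taking $s=1$ and $r=3$ bounds the exponent by $\alpha+1/2$.
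\end{proof}

\begin{remark}
By Lemma~\ref{alias} and the first inequality in \eqref{lam}, Assumption~1 of \cite{pan} holds with $\tilde t_j=t_j+d$. For a target rate $\rho$, the conditions in \cite[Theorem 5 and Remark 7]{pan} read
\[
\sum_j\big(\gamma_j^{1/\rho}2^{\tilde t_j}\big)^{\rho/(\rho-d)}<\infty\quad(\rho>d+\tfrac12),\qquad\sum_j\gamma_j^22^{2\rho\tilde t_j}<\infty\quad(\rho\le d+\tfrac12).
\]
They hold for $\rho<\rho_d(p)$ and fail for $\rho>\rho_d(p)$. The fractional variation norms of \cite{pan} are bounded by $|f|_{u,\alpha}$ for large $\alpha$, so $f_s$ is admissible for all of them. Theorem~\ref{low} thus shows that both conditions are necessary for the classical sequences, apart from the boundary case $\rho=\rho_d(p)$. By Remark~\ref{crd}, coarse scrambling of the same sequence integrates $f_s$ at every rate below $p$, whereas $\rho_1(p)\le p-1/2$.
\end{remark}

\begin{remark}
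In \cite{pan}, the rows of $\mathcal C_b$ beyond the $m$-th are discarded before scrambling. For Sobol' sequences these rows are zero. For Niederreiter's sequence, discarding them does not affect our results. Lemma~\ref{dual} uses only the first $m$ rows. In Lemma~\ref{alias}, an index with $\ell_b>m$ then contributes a uniform vector from a space of dimension at least $e_b\lfloor m/e_b\rfloor>m-e_b$, which gives the same bound.
\end{remark}

\section{Lower bounds for more general integrands}\label{more}

So far the error has come from many interactions of low order. When interactions of high order carry more weight, a single relation among many coordinates can do greater damage. The next lemma lets us create such a relation by choosing Sobol' direction numbers. It involves only first rows, which scrambling leaves unchanged.

\begin{lemma}\label{first}
Let $I\subset\N$ be finite. Suppose that $0$ and $1$ are the only polynomials $v$ of degree below $m$ with $P_b\mid v(v+1)$ for all $b\in I$. This holds, for example, if $\sum_{b\in I}e_b\ge2m$. If the $y_{b,1}$ are independent and uniform among the polynomials of degree $e_b-1$, then $\sum_{b\in I}[R_{b,1}]_m$ is uniform over the vectors with first entry $|I|\bmod2$.
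\end{lemma}
\begin{proof}
The sum is uniform on a coset of the space $V$ spanned by the vectors $[z^l/P_b]_m$ with $b\in I$ and $0\le l\le e_b-2$. Every linear functional on $\F^m$ maps $[R]_m$ to the coefficient of $z^{-1}$ in $vR$, for a unique $v$ of degree below $m$. It vanishes on $V$ exactly when each remainder $v\bmod P_b$ is constant, that is, when each $P_b$ divides $v(v+1)$. By assumption, $V$ is then the hyperplane of vectors with first entry zero. Each $[R_{b,1}]_m$ has first entry one, which identifies the coset.
\end{proof}

\begin{theorem}\label{pod}
Let $\alpha,d\in\N$ and assume \eqref{weights}. The smallest exponent over all choices of Sobol' direction numbers is
\[
\min\Big\{\alpha+\frac12,\ \frac{p-1/2}{d},\ \frac{p+d}{d+1},\ \frac{p-\nu}{d}\Big\}.
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{up}, no exponent is smaller. Increasing $\nu$ can only decrease $\|f\|$, so by Corollary~\ref{exact}, unit direction numbers have exponent at most the minimum of the first three terms. It remains to find direction numbers with exponent at most $(p-\nu)/d$.

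Let $B$ be large and $\Gamma=\lceil\log B\rceil$. Consider the pool of coordinates $\Gamma B<j\le2\Gamma B$. Take any set $u_0$ of $B$ of them, and put
\[
m=t_{u_0}=(d+o(1))B\log_2B .
\]
Say that $v$ survives $j$ if $P_b\mid v(v+1)$ for all $b\in I_j$. By the Chinese remainder theorem, $2^{dB}$ polynomials of degree below $m$ survive all of $u_0$. Apart from $0$ and $1$, each survives at most $3B$ coordinates of the pool, because $v(v+1)$ has degree below $2m$.

Draw $N=\lceil2dB/\log_2(\Gamma/3)\rceil=o(B)$ coordinates independently and uniformly from the pool. Since $2^{dB}(3/\Gamma)^N<1$, some draw leaves only the survivors $0$ and $1$. Add these coordinates to $u_0$, and one more if needed, to obtain a set $u$ of even size $(1+o(1))B$. By Lemma~\ref{first}, we can choose the direction numbers so that the first rows of the $\mathcal C_b$, $b\in\bigcup_{j\in u}I_j$, sum to zero. For every scrambling, $\prod_{j\in u}\wal_{2^d-1}(x_{ij})$ is then independent of $i$.

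Let
\[
f(\bx)=\gamma_u\prod_{j\in u}\psi(x_j),\qquad\psi(x)=c\,\wal_{2^d-1}(x)\sin^{2\alpha}(2^d\pi x).
\]
The function $\psi$ belongs to $C^\alpha$ and has integral zero. So $\mu=0$, and $\|f\|\le1$ for a small constant $c>0$. All values $f(\bx_i)$ have the same sign, so the inequality of arithmetic and geometric means gives
\[
\log|\hat\mu|\ge\log\gamma_u+\sum_{j\in u}\frac1n\sum_i\log|\psi(x_{ij})| .
\]
The $|u|$ summands are independent, with bounded means and variances. By Chebyshev's inequality, with probability $1-O(1/B)$,
\[
|\hat\mu|\ge\gamma_u\exp(-CB)=2^{-(p-\nu+o(1))B\log_2B}=n^{-(p-\nu)/d+o(1)} .
\]
Repeat the construction on infinitely many disjoint pools. The resulting direction numbers violate \eqref{expo} for every $\rho>(p-\nu)/d$.
\end{proof}

\begin{remark}
The case $\nu=1$ is the usual one for elliptic equations with random coefficients \cite{kss}. For $d=1$ and $1<p<3/2$, Theorem~\ref{pod} gives the exponent $p-1$, below that of plain Monte Carlo. Completely random matrices have exponent at least $p$ on the same class, by Remark~\ref{crd}.
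\end{remark}

We now take $d=1$ and turn to kinks. For $p>1$, consider
\begin{equation}\label{abs}
f(\bx)=\Big|\sum_{j\ge1}j^{-p}(x_{2j-1}-x_{2j})\Big|,\qquad\bx\in[0,1]^{\N}.
\end{equation}
This function is continuous and convex. Integrating out all but finitely many variables convolves the absolute value with a compactly supported density whose Fourier transform decays faster than every power. Hence every ANOVA component of $f$ is infinitely differentiable, as for the option payoff in \cite{gks}.

The next lemma isolates a single term of \eqref{err}. We write $\one_u$ for the index that equals $1$ on $u$ and $0$ elsewhere.

\begin{lemma}\label{plant}
Let $d=1$ and $f\in L^2([0,1]^{\N})$, and fix the Sobol' direction numbers of the first $s_0$ coordinates. For large $B$, let $u=\{2B+1,\dots,4B\}$ and $m=\lfloor t_u/5\rfloor$. The remaining direction numbers can be chosen, depending on $B$, so that
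\[
\E\big|\hat\mu-\mu-S(\one_u)\hat f(\one_u)\big|^2\le n^{-1+o(1)}\qquad(B\to\infty).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

\begin{theorem}\label{kink}
Let $d=1$ and $p>1$, and let $f$ be given by \eqref{abs}. There is a constant $C$ such that every finite table of Sobol' direction numbers has an extension to all coordinates with the following property. For infinitely many $m$ and all $r$,
\[
\Pr\big(|\hat\mu^{(r)}-\mu|\ge n^{-C/\log\log n}\big)\ge1-\frac{2r-1}{\sqrt n}.
\]
\end{theorem}
\begin{proof}
Take $u$ and $m$ as in Lemma~\ref{plant}, so that $B=O(m/\log m)$. We first bound $\hat f(\one_u)$ from below. Use $|y|=\frac2\pi\int_0^\infty(1-\cos\xi y)\xi^{-2}\,d\xi$ and integrate over each pair $(x_{2j-1},x_{2j})$. With $\xi_j=\xi j^{-p}$, this gives
\[
-\hat f(\one_u)=\frac2\pi\int_0^\infty\frac{\Pi(\xi)}{\xi^2}\,d\xi,\qquad
\Pi(\xi)=\prod_{B<j\le2B}\frac{\sin^4(\xi_j/4)}{(\xi_j/4)^2}\prod_{j\notin(B,2B]}\frac{\sin^2(\xi_j/2)}{(\xi_j/2)^2}.
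\]
All factors are nonnegative. Average their logarithms over $\xi\in[B^p,2B^p]$.
\begin{itemize}
\item For $j\le B$, the average is at least $-C-2p\log(B/j)$, because $\int_1^2\log|\sin(a\tau)|\,d\tau$ is bounded below uniformly in $a\ge1/2$.
\item For $B<j\le2B$, we have $\xi_j\in[2^{-p},2]$, and the average is at least $-C$.
\item For $j>2B$, the average is at least $-C(B/j)^{2p}$.
\end{itemize}
These bounds sum to at least $-CB$. By Jensen's inequality,
\[
|\hat f(\one_u)|\ge\exp(-CB)\ge2n^{-C/\log\log n}.
\]

Now choose the direction numbers given by Lemma~\ref{plant}. Take $s_1\ge4B$ so large that changing the variables beyond $s_1$ changes $f$ by at most $1/n$. The bound of the lemma then holds for every table with the same first $s_1$ coordinates. For each such table and large $B$, Chebyshev's inequality gives
\[
\Pr\big(|\hat\mu-\mu|<|\hat f(\one_u)|/2\big)\le n^{-1+o(1)}\le n^{-1/2}.
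\]
Freeze the first $s_1$ coordinates, repeat with a larger $B$, and continue indefinitely. A union bound over the replicates gives the statement for the median.
\end{proof}

\begin{remark}
Theorem~\ref{kink} also holds for Owen's nested scrambling \cite{owen}. That randomization also keeps $\wal_{\one_u}$ constant on the points. Moreover, it gives each pair of points the same law as linear scrambling does \cite{mato}. So the integrand $f-\hat f(\one_u)\wal_{\one_u}$ has the same mean squared error, which is the quantity bounded in Lemma~\ref{plant}.
\end{remark}

\section{Discussion}\label{disc}

An analysis that applies to all Sobol' direction numbers cannot improve the exponent \eqref{rho}. A better rate must use further properties of the direction numbers, or a different randomization. Our results are asymptotic, with $s$ growing together with $n$. They therefore say nothing about the finite table of Joe and Kuo \cite{jk} used in the experiments of \cite{pan}. They do show that no finite table determines the exponent.

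Several cases remain open. The lower bound does not cover the variant of Niederreiter's sequence with $y_{b,\ell}=z^{e_b-\ell}$, because the proof of Lemma~\ref{dual} does not apply to it. Theorem~\ref{main} allows any polylogarithmic number of replicates, but not a power of $n$. Theorem~\ref{kink} uses constructed direction numbers and the integrand \eqref{abs}. We do not know whether a polynomial rate can also fail for the classical sequences, or for the option payoff of \cite{gks} itself.

\appendix

\section{Proof of Lemma~\ref{walsh}}\label{appA}

For $j\in u$, list the elements of $\kappa_j$ in decreasing order as $a_{j,1},a_{j,2},\dots$, padded with zeros. Let $\kappa_j^+$ consist of the $\tau_j=\min\{\alpha,|\kappa_j|\}$ largest elements. By \cite[Theorem 2.5 and Section 3]{sy}, in the form of \cite[Lemma 3]{pan},
\[
\hat f(\bk)=\pm\int f_u^{(\boldsymbol\tau)}(\bx_u)\prod_{j\in u}W_{\kappa_j^+}(x_j)\,\wal_{\kappa_j\setminus\kappa_j^+}(x_j)\,d\bx_u ,
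\]
where $W_\kappa$ depends only on $\kappa$ and $0\le W_\kappa\le\prod_{\ell\in\kappa}2^{-\ell}$.

Group the indices $\bk$ by $(\kappa_j^+)_{j\in u}$. A group has at most $\prod_j2^{a_{j,\alpha}}$ members. By Bessel's inequality, its coefficients have $\ell^2$-norm at most
\[
|f|_{u,\alpha}\prod_{j\in u}2^{-(a_{j,1}+\dots+a_{j,\alpha})}.
\]
The nonzero $\ell_b$ with $b\in I_j$ correspond to distinct elements of $\kappa_j$, each larger than $d(\ell_b-1)$. With $d'=\min\{d,\alpha\}$, this gives
\begin{equation}\label{lam}
\sum_{b\in I_j}\ell_b\le d+\frac{a_{j,1}+\dots+a_{j,d}}{d}\le d+\frac{a_{j,1}+\dots+a_{j,d'}}{d'} .
\end{equation}
Apply H\"older's inequality within each group. The sum in the lemma is then at most
\[
|f|_{u,\alpha}^q\Big(2^{\beta d}\sum_{a_1\ge\dots\ge a_\alpha\ge0}2^{\Phi(a)}\Big)^{|u|},\qquad
\Phi(a)=\frac\beta{d'}\sum_{l\le d'}a_l-q\sum_{l\le\alpha}a_l+\Big(1-\frac q2\Big)a_\alpha .
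\]
The cone $a_1\ge\dots\ge a_\alpha\ge0$ is generated by the vectors with $l$ ones followed by zeros, for $l\in1{:}\alpha$. For $l<\alpha$, the linear form $\Phi$ is at most $l(\beta/d'-q)<0$ on such a vector. For $l=\alpha$, it equals $\beta+1-q(\alpha+1/2)<0$. Hence $\Phi(a)\le-ca_1$ on the cone for some $c>0$, and the series converges. \qed

\section{Proof of Lemma~\ref{plant}}\label{appB}

Since $d=1$, we identify $b$ with $j$. For $j>s_0$, draw the polynomials $y_{j,\ell}$ independently and uniformly subject to $\deg y_{j,\ell}=e_j-\ell$. All probabilities below include this draw.

We first show that, uniformly in $\bk\ne0$,
\begin{equation}\label{avg}
\Pr(Z(\bk)=1)\le2^{-m+o(m)} .
\end{equation}
Consider the numerator $A_j$ in \eqref{frac} for $j>s_0$, and write $\ell_j=(\omega_j-1)e_j+\ell$ with $\ell\in1{:}e_j$. By (S), $A_j$ is the sum of three parts: $y_{j,\ell}$, a uniform combination of $y_{j,1},\dots,y_{j,\ell-1}$, and an independent uniform multiple of $P_j$ of degree below $\omega_je_j$. Given $y_{j,1},\dots,y_{j,\ell-1}$, there are $2^{e_j-\ell}2^{\ell-1}$ equally likely choices of the first two parts. Comparing degrees shows that their sums are distinct. Thus
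\begin{equation}\label{dens}
\max_A\Pr(A_j=A\mid y_{j,1},\dots,y_{j,\ell-1})\le2^{1-\omega_je_j}.
\end{equation}

If $\sum_j\omega_je_j\le m$, then $Z(\bk)=0$, as in Lemma~\ref{alias}. Otherwise, take a minimal subset of the support over which $\sum_j\omega_je_j\ge m$. It has $O(m/\log m)$ elements, because $e_j\sim\log_2j$. Apply Lemma~\ref{pf} to this subset, with $\tau_j=e_j$ for $j\le s_0$ and $\tau_j=1$ otherwise. This proves \eqref{avg}.

Let $\mathcal R$ be the event $Z(\one_u)=1$. It depends only on the $y_{j,1}$ with $j\in u$. Suppose that $v\subseteq u$ and $t_v\ge2m$. Since $|u|$ is even, Lemma~\ref{first} shows that $\mathcal R$ has conditional probability $2^{1-m}$ given the matrices of all coordinates outside $v$. So $\mathcal R$ has positive probability and is independent of those matrices.

We claim that \eqref{avg} remains true given $\mathcal R$, for all $\bk\notin\{0,\one_u\}$. Split $u$ into $u_0$, $u_1$ and $u_2$ according to whether $k_j=0$, $k_j=1$ or $k_j\ge2$. Since $t_u\ge5m$, at least one of three cases occurs.
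\begin{itemize}
\item If $t_{u_0}\ge2m$, then $Z(\bk)$ is independent of $\mathcal R$.
\item If $t_{u_1}\ge2m$, let $\bk'\neq0$ be the digitwise sum of $\bk$ and $\one_u$. On $\mathcal R$ we have $Z(\bk)=Z(\bk')$, and $\bk'$ falls under the first case.
\item If $t_{u_2}\ge m$, condition on all $y_{j,1}$ with $j\in u$. Each $j\in u_2$ contributes to \eqref{frac} a proper fraction $A_j'/P_j$ that is independent of the rest of the sum and has $\max_A\Pr(A_j'=A)\le2^{1-e_j}$. For $2\le\ell_j\le e_j$, this is \eqref{dens}. For $\ell_j>e_j$, take the part coming from the first $e_j$ rows, which is uniform by (S). Lemma~\ref{pf} now gives the bound $2^{-m+2B}$, and $B=o(m)$.
\end{itemize}
This proves the claim. By \eqref{err} and Parseval's identity,
\[
\E\Big(\big|\hat\mu-\mu-S(\one_u)\hat f(\one_u)\big|^2\ \Big|\ \mathcal R\Big)\le2^{-m+o(m)}\|f\|_{L^2}^2 .
\]
Some choice of direction numbers in $\mathcal R$ does at least as well as this average. \qed

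\begin{thebibliography}{99}

\bibitem{bakh} N.~S. Bakhvalov. On approximate calculation of multiple integrals. \emph{Vestnik Moskov. Univ. Ser. Mat. Meh. Astr. Fiz. Him.}, 4:3--18, 1959.

\bibitem{bfn} P.~Bratley, B.~L. Fox, and H.~Niederreiter. Implementation and tests of low-discrepancy sequences. \emph{ACM Trans. Model. Comput. Simul.}, 2:195--213, 1992.

\bibitem{dick} J.~Dick. Higher order scrambled digital nets achieve the optimal rate of the root mean square error for smooth integrands. \emph{Ann. Statist.}, 39:1372--1398, 2011.

\bibitem{dn} J.~Dick and H.~Niederreiter. On the exact $t$-value of Niederreiter and Sobol' sequences. \emph{J. Complexity}, 24:572--581, 2008.

\bibitem{hankel} T.~Goda, Y.~Liu, and R.~Tempone. Quasi-Monte Carlo with a Hankel random digital net. arXiv:2604.24105, 2026.

\bibitem{gsm} T.~Goda, K.~Suzuki, and M.~Matsumoto. A universal median quasi-Monte Carlo integration. \emph{SIAM J. Numer. Anal.}, 62:533--566, 2024.

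\bibitem{gks} M.~Griebel, F.~Y. Kuo, and I.~H. Sloan. The ANOVA decomposition of a non-smooth function of infinitely many variables can have every term smooth. \emph{Math. Comp.}, 86:1855--1876, 2017.

\bibitem{jackel} P.~J\"ackel. \emph{Monte Carlo Methods in Finance}. Wiley, 2002.

\bibitem{jk} S.~Joe and F.~Y. Kuo. Constructing Sobol' sequences with better two-dimensional projections. \emph{SIAM J. Sci. Comput.}, 30:2635--2654, 2008.

\bibitem{kr} R.~J. Kunsch and D.~Rudolf. Optimal confidence for Monte Carlo integration of smooth functions. \emph{Adv. Comput. Math.}, 45:3095--3122, 2019.

\bibitem{kss} F.~Y. Kuo, C.~Schwab, and I.~H. Sloan. Quasi-Monte Carlo finite element methods for a class of elliptic partial differential equations with random coefficients. \emph{SIAM J. Numer. Anal.}, 50:3351--3374, 2012.

\bibitem{mato} J.~Matou\v{s}ek. On the $L_2$-discrepancy for anchored boxes. \emph{J. Complexity}, 14:527--556, 1998.

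\bibitem{nied} H.~Niederreiter. Low-discrepancy and low-dispersion sequences. \emph{J. Number Theory}, 30:51--70, 1988.

\bibitem{owen} A.~B. Owen. Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In \emph{Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing}, pages 299--317. Springer, 1995.

\bibitem{auto} Z.~Pan. Automatic optimal-rate convergence of randomized nets using median-of-means. \emph{Math. Comp.}, 2025.

\bibitem{pan} Z.~Pan. Dimension-independent convergence rates of randomized nets using median-of-means. arXiv:2505.13815, 2025.

\bibitem{gain} Z.~Pan and A.~B. Owen. The nonzero gain coefficients of Sobol's sequences are always powers of two. arXiv:2106.10534, 2021.

\bibitem{superpoly} Z.~Pan and A.~B. Owen. Super-polynomial accuracy of one dimensional randomized nets using the median-of-means. \emph{Math. Comp.}, 92:805--837, 2023.

\bibitem{petrov} V.~V. Petrov. \emph{Limit Theorems of Probability Theory}. Oxford University Press, 1995.

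\bibitem{sobol} I.~M. Sobol'. The distribution of points in a cube and the accurate evaluation of integrals. \emph{Zh. Vychisl. Mat. i Mat. Fiz.}, 7:784--802, 1967.

\bibitem{suzuki} K.~Suzuki. Coarse scrambling for Sobol' and Niederreiter sequences. arXiv:2510.02111, 2025.

\bibitem{sy} K.~Suzuki and T.~Yoshiki. Formulas for the Walsh coefficients of smooth functions and their application to bounds on the Walsh coefficients. \emph{J. Approx. Theory}, 205:1--24, 2016.

\bibitem{tezuka} S.~Tezuka. \emph{Uniform Random Numbers: Theory and Practice}. Kluwer, 1995.

\bibitem{wang} X.~Wang. Strong tractability of multivariate integration using quasi-Monte Carlo algorithms. \emph{Math. Comp.}, 72:823--838, 2003.

\bibitem{yzp} Z.~Ye, C.~Zhu, and Z.~Pan. Robust high-dimensional integration using medians of coarsely scrambled Sobol' sequences. arXiv:2609.05979, 2026.

\end{thebibliography}
\end{document}
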